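\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\newtheorem{mythm}{Theorem}[section]
\newtheorem{mylem}[mythm]{Lemma}
\newtheorem{mycor}[mythm]{Corollary}
\theoremstyle{definition}
\newtheorem{myrem}[mythm]{Remark}
\newtheorem{myexam}[mythm]{Example}
\def\R{\mathbb R}
\def\E{\mathbb E}
\def\W{\mathbb W}
\def\S{\mathcal S}
\def\A{\mathscr A}
\def\C{\mathscr C}
\def\Nn{\mathcal N}
\def\Dd{\mathcal D}
\def\Qq{\mathcal Q}
\def\e{\mathrm e}
\def\d{\mathrm d}
\def\La{\Lambda}
\def\veps{\varepsilon}
\def\wt{\widetilde}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\osc}{osc}
\numberwithin{equation}{section}
\allowdisplaybreaks

\begin{document}
\title{Sharp approximation rates for elliptic hybrid systems\\ with state-dependent switching}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We compare two stochastic hybrid systems that differ only in their bounded measurable switching rates. The drifts are Lipschitz, and the diffusion coefficients are uniformly elliptic and bounded with all their derivatives. On bounded time intervals, the $L_1$-Wasserstein distance between the two laws is controlled by a norm of order $-2$ of the difference of the rates. For bounded drifts, its supremum over times and initial states is equivalent to this norm. If the noise does not depend on the regime and the drifts differ by bounded functions, the upper bound holds for the position in every $L_p$-Wasserstein distance, $p<\infty$. The bounds are uniform in time under irreducibility and dissipativity conditions, with additive noise when $p>1$. Lipschitz rates can be replaced by piecewise constant rates on a grid of mesh $h$ with an error $O(h^3)$. For nonconstant rates this order is optimal for the joint law, uniformly in the initial state.
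\end{abstract}

\section{Introduction}

A stochastic hybrid system, or regime-switching diffusion, is a diffusion whose coefficients are selected by a jump process. Such models are common in finance, biology and control; see the monograph \cite{YZ}. They are hard to analyse when the jump rates depend on the position. Shao, Wang and Wu \cite{SWW} proposed to replace the rates by step functions, for which they found explicit criteria for ergodicity and stability. The present work determines the error caused by such a replacement.

Precisely, let $\S=\{1,\dots,N\}$ and consider $(X_t,\La_t)\in\R^d\times\S$, where
\begin{equation}\label{sde}
\d X_t=b(X_t,\La_t)\d t+\sigma(X_t,\La_t)\d B_t
\end{equation}
and $\La_t$ jumps from $i$ to $j$ at rate $q_{ij}(X_t)$. Let $(\wt X_t,\wt\La_t)$ be the system with the same $b$, $\sigma$ and initial state $(x,i)$, and with $Q=(q_{ij})$ replaced by $\wt Q=(\tilde q_{ij})$. We write $P_t^{x,i},\wt P_t^{x,i}$ for the joint laws at time $t$, and $\mu_t^{x,i},\tilde\mu_t^{x,i}$ for the laws of $X_t,\wt X_t$. The approximation theorem \cite[Theorem 3.3]{SWW} gives
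\begin{equation}\label{old}
\sup_{t\le T}\W_1(\mu^{x,i}_t,\tilde\mu^{x,i}_t)\le C_T\Theta,\qquad
\Theta:=\sup_y\max_k\sum_{j\ne k}|\tilde q_{kj}(y)-q_{kj}(y)|.
\end{equation}
There $\sigma$ is a constant invertible matrix, the drifts are Lipschitz and differ by bounded functions, $Q$ is bounded and Lipschitz, and $\wt Q$ is a step function. On a grid of mesh $h$ this yields the order $h$. As explained in \cite[Remark 3.4]{SWW}, the argument does not reach $\W_p$ for $p>1$.

The other perturbation results for hybrid systems that we know also measure the rates in the uniform norm. Constant rate matrices are treated in \cite{SY,Sh}. Albrecher and Peralta \cite{AP} discretize all coefficients of a one-dimensional system in space and prove convergence of the paths in probability. Branicki and Uda \cite{BU} observe that the change-of-measure weight of a switching diffusion is Lipschitz in $L^1$ with respect to the uniform norm of the rates.

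An elliptic diffusion, however, averages the rates in space, so the uniform norm can greatly overestimate the error. Put $a_i=\sigma\sigma^*(\cdot,i)$, $v(x)=(1+|x|^2)^{1/2}$ and
\[
H_i=\tfrac12\dv(a_i\nabla),\qquad G_i=(1-H_i)^{-1}=\int_0^\infty\e^{-t}\e^{tH_i}\d t .
\]
We replace $\Theta$ by
\begin{equation}\label{Xi}
\Xi_m=\Xi_m(Q,\wt Q):=\max_{i,j}\sup_x\frac{|\Phi_{ij}(x)|}{v(x)^m},
\qquad \Phi_{ij}:=G_i(\tilde q_{ij}-q_{ij}),\quad m\ge0.
\end{equation}
Clearly $\Xi_m\le\Xi_0\le\Theta$. We assume throughout that the drifts are Lipschitz, that $\sigma(\cdot,i)\in C_b^\infty$ is uniformly elliptic, and that the rates are bounded and measurable. Our contributions are the following.
\begin{enumerate}
\item On bounded time intervals, $\W_1(P_t^{x,i},\wt P_t^{x,i})\le C\Xi_m v(x)^{m+2}$. There is a converse, which for bounded $b$ gives
\[
C^{-1}\Xi_0\le\sup_{t\le T,\,x,\,i}\W_1(P_t^{x,i},\wt P_t^{x,i})\le C\Xi_0
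\]
(Theorem \ref{main}). For uniformly bounded rates, the joint laws converge for all times and initial states if and only if the rates converge weak-$*$ (Corollary \ref{weak}).
\item If $\sigma$ does not depend on the regime and the drifts differ by bounded functions, the linear bound in $\Xi_m$ holds in total variation and for $\W_p(\mu_t^{x,i},\tilde\mu_t^{x,i})$, for every $p<\infty$ (Theorem \ref{wp}). This includes the whole setting of \eqref{old}. Neither of the two conditions can be dropped (Example \ref{counter}).
\item Under irreducibility and dissipativity the $\W_1$ bound is uniform in time and applies to invariant measures. So does the $\W_p$ bound, for additive noise and a drift that contracts at large distances (Theorem \ref{long}).
\item Every Lipschitz $Q$ has an explicit approximation $Q^h$, constant on cubes of side $h$, with $\Xi_0(Q,Q^h)\le Ch^3$. If $Q$ is not constant, the order three cannot be improved for the joint law uniformly in the initial state (Theorem \ref{grid}).
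\end{enumerate}
These results concern the laws at fixed times, not pathwise couplings, and they rely on ellipticity.

Weak norms have been used for related problems. Galeati and Ling \cite{GL} prove stability of SDEs in negative Sobolev norms of the drift, and Borisov \cite{Bo} characterizes norm resolvent convergence by multiplier norms of the coefficients. Our use of $\Phi$ as a corrector is in the tradition of Zvonkin's transform \cite{Zv} and the perturbed test function method. The passage from dual Sobolev norms to $\W_p$ is due to Peyre \cite{Pe} and Ledoux \cite{Le}.

Section 2 contains regularity estimates that are uniform over bounded rates. The two-sided estimate is proved in Section 3. Section 4 deals with $\W_p$ and with long times. Section 5 constructs the piecewise constant approximation and gives examples.

\section{Wellposedness and regularity of hybrid systems with measurable switching}

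Let $\Qq_M$ be the set of Borel maps $x\mapsto Q(x)$ with zero row sums and $0\le q_{ij}\le M$ for $i\ne j$. The following conditions are in force throughout.

\medskip\noindent\textbf{Assumption A}:
\begin{itemize}
\item[(A1)] Each $b(\cdot,i)$ is globally Lipschitz.
\item[(A2)] Each $\sigma(\cdot,i):\R^d\to\R^{d\times d}$ is bounded with all its derivatives, and $a_i\ge\lambda_0I$ for some $\lambda_0>0$.
\item[(A3)] $Q,\wt Q\in\Qq_M$.
\end{itemize}

The process is built by the usual interlacing. Take a Poisson clock of rate $NM$ independent of $B$. Between its rings solve \eqref{sde} in the current regime, and at a ring move from $i$ to $j\neq i$ with probability $q_{ij}(X_t)/(NM)$. This gives a nonexplosive Markov process, whose semigroup we denote by $P_t$. Conditioning on the last ring before $t$ shows that $X_t$ has a density for $t>0$.

We regard functions on $\R^d\times\S$ as columns $f=(f_i)$. For such columns and for matrices with rows indexed by $\S$, $|f|$ is the largest modulus of an entry. An operator written without the index $i$ acts on the $i$-th row through its $i$-th version. Thus the generator is
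\[
\A=H+\gamma\cdot\nabla+Q,\qquad \gamma_i=b(\cdot,i)-\tfrac12\dv a_i.
\]
Let $Z_i$ be a mollification of $b(\cdot,i)$. Its derivatives of all positive orders are bounded, and $\beta_i=\gamma_i-Z_i$ is bounded and Lipschitz. Only these two properties and $|Z_i|\le Cw$ will be used, where
\[
w=1\ \text{ if $b$ is bounded},\qquad w=v\ \text{ otherwise}.
\]
Write $\A=L+K$ with $L_i=H_i+Z_i\cdot\nabla$ and $K=\beta\cdot\nabla+Q$, and let $S_t^i$ be the semigroup of $L_i$.

A \emph{weight} is a finite sum $\omega=\sum_l c_lv^{k_l}$ with $c_l,k_l\ge0$. It satisfies $\omega(x+y)\le C\omega(x)v(y)^{\max k_l}$. Fix $T>0$. Unless stated otherwise, constants depend on $d,N,b,\sigma,M,T$ and on the exponents involved, but not on the $c_l$ or on $Q,\wt Q\in\Qq_M$. For $r>1$ define
\[
\Nn_t^rf=\sup\big\{(S^{i_0}_{t_0}\cdots S^{i_n}_{t_n}|f|^r)^{1/r};\ n\ge0,\ i_k\in\S,\ t_k\ge0,\ t_0+\dots+t_n=t\big\}.
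\]
Each product is the expectation for an SDE with bounded diffusion coefficient and drift bounded by $Cw$. The usual moment bounds and H\"older's inequality give, for $t\le T$ and $1<\rho<r$,
\begin{equation}\label{mom}
\Nn_t^r\omega\le C\omega,\qquad \Nn_t^\rho(\omega f)\le C\omega\,\Nn_t^rf,\qquad \Nn_t^r(|\cdot-x|)(x)\le C\sqrt t\,w(x).
\end{equation}

Let $\C$ be the class of smooth functions all of whose derivatives have polynomial growth. The first lemma is a classical consequence of Malliavin calculus \cite{KS}. We recall the argument to display the uniformity in $x$.

\begin{mylem}\label{mall}
For scalar $f\in\C$, $0<t\le T$, $r>1$, multi-indices $\alpha,\alpha'$ and $k\ge1$,
\begin{gather}
|\partial^\alpha S^i_t\partial^{\alpha'}f|\le Ct^{-(|\alpha|+|\alpha'|)/2}(S_t^i|f|^r)^{1/r},\label{ks1}\\
|\nabla^kS^i_tf|+\sqrt t\,|\nabla^{k+1}S_t^if|\le C\sum_{l=1}^k(S^i_t|\nabla^lf|^r)^{1/r}.\label{ks2}
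\end{gather}
The same estimates hold for $\e^{tH_i}$.
\end{mylem}
\begin{proof}
Let $Y_t$ be the diffusion started at $x$ and $J_t=\nabla_xY_t$. The derivatives of the coefficients are bounded, and so is $\sigma$. Hence $J_t$, its $x$-derivatives, $J_t^{-1}$ and $\sigma(Y_t,i)^{-1}$ are bounded in every Malliavin--Sobolev space, uniformly in $x$ and $t\le T$. Put $\eta_s=t^{-1}\sigma(Y_s,i)^{-1}J_sJ_t^{-1}e_l$ for $s\le t$. As an $L^2([0,t])$-valued variable, $\eta$ has all Sobolev norms $O(t^{-1/2})$. The Malliavin derivative of $Y_t$ at time $s$ is $J_tJ_s^{-1}\sigma(Y_s,i)$, so for smooth random variables $F$,
\[
\E[\partial_lf(Y_t)F]=\E[f(Y_t)\delta(F\eta)].
\]
The divergence $\delta$ is continuous from $\mathbb D^{n+1,p}(L^2)$ to $\mathbb D^{n,p}$ for $p>1$ \cite[Section 1.5]{Nu}. So this formula can be iterated, and each use costs $Ct^{-1/2}$. Now differentiate under the expectation by the chain rule. Removing all derivatives from $f$ gives \eqref{ks1}. Removing one derivative from the terms of order $k+1$ gives \eqref{ks2}.
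\end{proof}

We say that the \emph{data are smooth} if $\beta,Q,\wt Q\in C_b^\infty$. In estimates for smooth data, $\beta$ enters the constants only through $\|\beta\|_\infty+\|\nabla\beta\|_\infty$.

\begin{mylem}\label{smooth}
For smooth data, $P_t$ preserves $\C$, and for $f\in\C$, $0<t\le T$, $r>1$,
\begin{gather}
|P_tf|\le C\Nn_t^rf,\qquad |\nabla P_tf|+|P_t\nabla f|\le Ct^{-1/2}\Nn_t^rf,\label{s1}\\
|\partial_tP_tf|+|HP_tf|+|P_tHf|\le Ct^{-1}w\,\Nn_t^rf.\label{s2}
\end{gather}
\end{mylem}
\begin{proof}
Let $\Sigma_n=\{\theta\in(0,1]^{n+1};\ \theta_0+\dots+\theta_n=1\}$ and $t_k=t\theta_k$. We use
\begin{equation}\label{dyson}
P_tf=\sum_{n\ge0}t^n\!\int_{\Sigma_n}\!S_{t_0}KS_{t_1}\cdots KS_{t_n}f\,\d\theta,
\qquad
t^n\!\int_{\Sigma_n}\prod_{k=0}^nt_k^{-1/2}\d\theta=\frac{t^{\frac{n-1}2}\pi^{\frac{n+1}2}}{\Gamma(\frac{n+1}2)}.
\end{equation}
By \eqref{ks2}, the series converges with all $x$-derivatives in polynomially weighted uniform norms. Its sum solves $\partial_tu=\A u$ classically, so it equals $P_tf$ by It\^o's formula. In particular $P_t\C\subset\C$ and $\partial_tP_tf=\A P_tf=P_t\A f$.

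Fix $\rho\in(1,r)$ and put $\mathsf T_sg=\sum_i(S_s^i|g|^\rho)^{1/\rho}$. By \eqref{ks1} and $\beta\cdot\nabla g=\dv(\beta g)-(\dv\beta)g$,
\begin{gather*}
|\nabla S_sg|+|KS_sg|+|S_s\nabla g|+|S_sKg|\le Cs^{-1/2}\mathsf T_sg,\\
|sLS_sg|\le Cw\,\mathsf T_sg,\qquad |sKLS_sg|\le Cs^{-1/2}w\,\mathsf T_sg.
\end{gather*}
Minkowski's inequality gives $\mathsf T_{t_0}\cdots\mathsf T_{t_n}f\le N^{n+1}\Nn_t^rf$. If one factor $w$ is inserted anywhere in this product, H\"older's inequality gives the bound $CN^{n+1}w\Nn_t^rf$.

For $P_tf$ and $\nabla P_tf$, group each $K$ in \eqref{dyson} with the semigroup on its right. For $P_t\nabla f$, group it with the semigroup on its left. Use $1\le(t/t_0)^{1/2}$ when the factor $t_0^{-1/2}$ is absent. Summing over $n$ proves \eqref{s1}.

Applying $t\partial_t$ to the $n$-th term gives $n$ times that term, plus $n+1$ terms in which one $S_{t_k}$ is replaced by $t_kLS_{t_k}$. The preceding bounds justify this differentiation, and the same summation gives $|t\partial_tP_tf|\le Cw\Nn_t^rf$. The rest of \eqref{s2} follows from \eqref{mom}, \eqref{s1} and
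\[
HP_tf=(\partial_t-\gamma\cdot\nabla-Q)P_tf,\qquad
P_tHf=\partial_tP_tf-P_t\dv(\gamma f)+P_t(\dv\gamma-Q)f.\qedhere
\]
\end{proof}

The next lemma reduces our estimates to the case of smooth data.

\begin{mylem}\label{reg}
There are smooth data $(\beta^\veps,Q^\veps,\wt Q^\veps)$ with the same bounds $M$, $\|\beta\|_\infty$, $\|\nabla\beta\|_\infty$, such that $\Xi_m(Q^\veps,\wt Q^\veps)\le C\Xi_m(Q,\wt Q)$ and, along a sequence $\veps\to0$,
\[
\Phi^\veps\to\Phi,\qquad P_t^\veps f\to P_tf,\qquad \wt P_t^\veps f\to\wt P_tf
\]
pointwise for every bounded Lipschitz $f$. For such $f$ and general data,
\begin{equation}\label{lip}
|f|\le\omega\quad\Longrightarrow\quad P_tf\text{ is Lipschitz and }|\nabla P_tf|\le Ct^{-1/2}\omega,\qquad 0<t\le T.
\end{equation}
\end{mylem}
\begin{proof}
Mollify $\beta$, and put $q^\veps_{ij}=\e^{\veps H_i}q_{ij}$, $\tilde q^\veps_{ij}=\e^{\veps H_i}\tilde q_{ij}$ for $\veps\le1$. These rates belong to $C_b^\infty$ by \eqref{ks1}. They converge in $L^1_{\rm loc}$, hence a.e. along a sequence. The claims on $\Xi_m$ and $\Phi$ follow from $\Phi_{ij}^\veps=\e^{\veps H_i}\Phi_{ij}$, since $\Phi$ is bounded and Lipschitz by \eqref{ks1}.

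For $f\in C_b^\infty$, It\^o's formula gives
\[
P_tf-P_t^\veps f=\int_0^tP_s\big[(K-K^\veps)P^\veps_{t-s}f\big]\d s.
\]
This tends to zero by \eqref{s1} and dominated convergence, because $X_s$ has a density. Bounded Lipschitz functions are uniform limits of their mollifications. Finally, \eqref{lip} is the limit of \eqref{s1}.
\end{proof}

\section{Approximation limit of hybrid systems: a two-sided estimate}

In this section we compare the distance between the two laws with $\Xi_m$ from both sides. Put $E=\wt Q-Q$. For smooth data, $\Phi\in C_b^\infty$ and $E=\Phi-H\Phi$. For general data this identity holds in the sense of distributions. The rows of $\Phi$ sum to zero, so
\begin{equation}\label{osc}
|\Phi f|\le N\Xi_mv^m\osc f,\qquad \osc f(x):=\max_{i,j}|f_i(x)-f_j(x)|.
\end{equation}

We write $g\preceq\omega$ if each entry of $g$ has the form $g_0+\dv g_1$ with $g_0,g_1\in\C$ and $|g_0|+|g_1|\le\omega$. For smooth data,
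\begin{equation}\label{neg}
g\preceq\omega\quad\Longrightarrow\quad |\wt P_sg|\le Cs^{-1/2}\omega\ \ (0<s\le T),\qquad |Gg|\le C\omega.
\end{equation}
The first bound follows from \eqref{s1}. The second follows from \eqref{ks1} and the semigroup property, since the diffusion generated by $H_i$ has bounded coefficients and so $\e^{tH_i}\omega\le C(1+t)^C\omega$.

We also use the interior Calder\'on--Zygmund estimate \cite[Theorem 9.11]{GT}. Applied to $u-u(x)$, it gives, for each $j\in\S$,
\begin{equation}\label{cz}
\|\nabla^2u\|_{L^{2d}(B(x,1))}\le C\sup_{B(x,2)}\big(|H_ju|+|\nabla u|\big).
\end{equation}

\begin{mylem}\label{prod}
Let $\omega_1,\omega_2$ be weights and let $\phi,u\in\C$ be scalar. Suppose that $|\phi|\le\omega_1$ and $|\nabla u(x)|+\|\nabla^2u\|_{L^{2d}(B(x,1))}\le\omega_2(x)$ for all $x$. Then $H_i(\phi u)-uH_i\phi\preceq C\omega_1\omega_2$ for every $i$.
\end{mylem}
\begin{proof}
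By the product rule,
\begin{equation}\label{leib}
H_i(\phi u)-uH_i\phi=\dv(\phi a_i\nabla u)-\phi H_iu.
\end{equation}
The first term has the required form. The function $g=\phi H_iu$ satisfies $\|g\|_{L^{2d}(B(x,1))}\le C\omega_1(x)\omega_2(x)$. Write $g=g_0-\dv\nabla g_0$ with $g_0=(1-\Delta)^{-1}g$. The kernel of $(1-\Delta)^{-1}$ and its gradient are locally in $L^{2d/(2d-1)}$ and decay exponentially. H\"older's inequality on unit balls therefore gives $|g_0|+|\nabla g_0|\le C\omega_1\omega_2$.
\end{proof}

\begin{mylem}\label{upper}
Let $k,m\ge0$ and let $f$ be bounded and Lipschitz with $|\nabla f|+\osc f\le v^k$. Then
\[
|\wt P_tf-P_tf|\le C\Xi_mv^{m+k}w^2,\qquad t\le T.
\]
\end{mylem}
\begin{proof}
By Lemma \ref{reg} and mollification, we may take smooth data and $f\in C_b^\infty$. We first show that
\begin{equation}\label{ubound}
\osc P_tf+|\nabla P_tf|\le Cv^kw,\qquad |\partial_tP_tf|+|HP_tf|\le Ct^{-1/2}v^kw^2.
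\end{equation}
Fix $x$ and let $c=f(x)$, regarded as a constant column. By \eqref{mom}, $\Nn_t^2(f-c)(x)\le C\sqrt t\,v(x)^kw(x)$. So Lemma \ref{smooth} gives \eqref{ubound} at $x$ for $f-c$. Next, $P_tc=c+\int_0^tP_s(Qc)\d s$ and $\|Qc\|_\infty\le Cv(x)^k$. Hence
\[
|P_tc-c|+|\nabla P_tc|+|\partial_tP_tc|\le Cv(x)^k,
\]
and the backward equation gives $|HP_tc|\le Cv(x)^kw$. This proves \eqref{ubound}.

Now let $u_s=P_{t-s}f$, so that $(\partial_s+\wt\A)u=Eu=\Phi u-(H\Phi)u$. Adding the corrector $\Phi u$, we get
\[
g_s:=(\partial_s+\wt\A)(u+\Phi u)
=\big[H(\Phi u)-(H\Phi)u\big]+\dv(\gamma\Phi u)+(1-\dv\gamma+\wt Q)\Phi u+\Phi\,\partial_su.
\]
Apply Lemma \ref{prod} to each product $\Phi_{ij}u_j$ in the bracket, using \eqref{cz} and \eqref{ubound}. Bound the other terms by \eqref{osc} and \eqref{ubound}. This gives
\[
g_s\preceq C(t-s)^{-1/2}\Xi_mv^{m+k}w^2.
\]
By It\^o's formula,
\[
\wt P_tf-P_tf=\Phi P_tf-\wt P_t(\Phi f)+\int_0^t\wt P_sg_s\,\d s.
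\]
The first two terms are at most $C\Xi_mv^{m+k}w$. The integral is controlled by \eqref{neg} and $\int_0^t(s(t-s))^{-1/2}\d s=\pi$.
\end{proof}

The next lemma recovers $\Phi$ from finitely many observables.

\begin{mylem}\label{lower}
Let $F$ be a bounded Lipschitz $N\times n$ matrix function with $FF^*\ge\kappa I$, $\kappa>0$. Suppose that $F$ is constant or that $b$ is bounded. Put
\[
D(x)=\int_0^T\Big|\int_0^t(\wt P_s-P_s)F(x)\,\d s\Big|\d t .
\]
Then $|D|+|\nabla D|\le C$. If $D\le\omega$ for a weight $\omega$, then $|\Phi|\le Cw\omega$. Here $C$ also depends on $n$, $\kappa$ and $\|F\|_\infty+\|\nabla F\|_\infty$.
\end{mylem}
\begin{proof}
The first claim follows from \eqref{lip}. For the second, assume first that the data are smooth and $F\in C_b^\infty$. A jump before time $t$ has probability at most $NMt$, and $\E|X_t-x|\le C\sqrt t$ if $b$ is bounded. So in both cases $|P_tF-F|\le C\sqrt t$. We can thus fix a probability density $\chi\in C_c^\infty(0,T)$, supported near $0$ and independent of the rates, such that
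\[
U=\int\chi(t)P_tF\,\d t\quad\text{satisfies}\quad UU^*\ge\kappa I/2.
\]
Let $R=U^*(UU^*)^{-1}$, so that $UR=I$. Lemma \ref{smooth} gives $|U|+|\nabla U|\le C$ and $|HU|\le Cw$. By \eqref{cz} and the chain rule,
\[
|R|+|\nabla R|\le C,\qquad \|\nabla^2R\|_{L^{2d}(B(x,1))}\le Cw(x).
\]
Define $\wt U$ in the same way from $\wt P_t$, and put
\[
V=\wt U-U,\qquad V_1=\wt\A\wt U-\A U=-\int\chi'(t)(\wt P_t-P_t)F\,\d t.
\]
An integration by parts in $t$ shows that $|V|+|V_1|\le CD\le C\omega$. Since $V_1=\wt\A V+EU$,
\[
E+H(VR)=(V_1-\wt QV)R-(\gamma\cdot\nabla V)R+\big[H(VR)-(HV)R\big].
\]
Use Lemma \ref{prod} for the bracket, and write
\[
(\gamma_i\cdot\nabla V_{il})R_{lj}=\dv(\gamma_iV_{il}R_{lj})-V_{il}\dv(\gamma_iR_{lj}).
\]
It follows that $E+H(VR)\preceq Cw\omega$. Applying $G$, and using \eqref{neg} and $GH=G-1$, we obtain $|\Phi|\le Cw\omega$.

In general, use Lemma \ref{reg} and mollify $F$. The resulting functions $D^\veps$ are uniformly bounded, uniformly Lipschitz, and converge pointwise to $D$. Hence $D^\veps\le\omega+c_\veps v$ with $c_\veps\to0$. Thus $|\Phi^\veps|\le Cw(\omega+c_\veps v)$, and we let $\veps\to0$.
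\end{proof}

On $\R^d\times\S$ we define $\W_1$ through the metric $|x-y|+\mathbf 1_{\{i\ne j\}}$. It dominates the $\W_1$ distance of the first marginals. Put
\[
\Dd_m=\sup_{t\le T,x,i}\frac{\W_1(P_t^{x,i},\wt P_t^{x,i})}{v(x)^m},\qquad
\Dd_m^X=\sup_{t\le T,x,i}\frac{\W_1(\mu_t^{x,i},\tilde\mu_t^{x,i})}{v(x)^m}.
\]

\begin{mythm}\label{main}
Suppose Assumption A holds, and let $m\ge0$.
\begin{itemize}
\item[\rm(i)] $\sup_{t\le T}\W_1(P_t^{x,i},\wt P_t^{x,i})\le C\,\Xi_m\,v(x)^mw(x)^2$ for all $(x,i)$.
\item[\rm(ii)] $|\Phi|\le C\Dd_mv^mw$. In particular, $C^{-1}\Xi_m\le\Dd_m\le C\Xi_m$ if $b$ is bounded.
\item[\rm(iii)] Suppose that $b$ is bounded and that, for some $\kappa>0$,
\begin{equation}\label{aff}
\Big|\sum_ic_i\Big|^2+\Big|\sum_ic_ib(x,i)\Big|^2\ge\kappa\sum_ic_i^2,\qquad x\in\R^d,\ c\in\R^N.
\end{equation}
Then also $C^{-1}\Xi_m\le\Dd^X_m\le C\Xi_m$.
\end{itemize}
\end{mythm}
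\begin{proof}
Part (i) is Lemma \ref{upper} with $k=0$, combined with Kantorovich duality over bounded Lipschitz functions. For (ii), take $F=I$ in Lemma \ref{lower}. Its columns are $1$-Lipschitz on $\R^d\times\S$, so $D\le C\Dd_mv^m$.

For (iii), let $F$ have the rows $(1,b(x,i))$. Then \eqref{aff} says that $FF^*\ge\kappa I$. The $i$-th row of $\int_0^t(\wt P_s-P_s)F(x)\d s$ is $(0,\E\wt X_t-\E X_t)$, so $D\le C\Dd^X_mv^m$.
\end{proof}

\begin{myrem}
For two regimes and bounded $b$, \eqref{aff} means that $\inf_x|b(x,1)-b(x,2)|>0$. Some condition is needed in (iii), because the law of $X_t$ does not depend on $Q$ when all regimes have the same coefficients.
\end{myrem}

\begin{mycor}\label{weak}
Assume {\rm(A1)}, {\rm(A2)} and $Q,Q^{(n)}\in\Qq_M$. The following are equivalent.
\begin{itemize}
\item[\rm(a)] $Q^{(n)}\to Q$ weak-$*$ in $L^\infty(\R^d)$.
\item[\rm(b)] The joint laws converge in $\W_1$, uniformly for $(t,x)$ in bounded sets and $i\in\S$.
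\item[\rm(c)] The law of $\La_t^{(n)}$ converges to that of $\La_t$ for every $t$ and every initial state.
\end{itemize}
\end{mycor}
\begin{proof}
Assume (a). The kernels $G_i(x,\cdot)$ have densities, so $\Phi^{(n)}\to0$ pointwise. The $\Phi^{(n)}$ are uniformly bounded and uniformly Lipschitz by \eqref{ks1}. Hence $\Xi_1\to0$, and (b) follows from Theorem \ref{main}(i). Clearly (b) implies (c).

Assume (c) and take $F=I$ in Lemma \ref{lower}. Then $D^{(n)}\to0$ pointwise, so $\sup v^{-1}D^{(n)}\to0$, and therefore $\Xi_2\to0$. For $\varphi\in C_c^\infty$ we get $\int E^{(n)}_{ij}\varphi=\int\Phi^{(n)}_{ij}(1-H_i)\varphi\to0$. Since the rates are uniformly bounded, this is (a).
\end{proof}

\section{Approximation in the $L_p$-Wasserstein distance and in long time}

\subsection{Estimates on bounded time intervals}

For $p>1$ we need the following condition, which is part of the hypotheses of \eqref{old}.
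\begin{itemize}
\item[(B)] $\sigma(x,i)=\sigma(x)$ does not depend on $i$, and $\sup_{x,i,j}|b(x,i)-b(x,j)|<\infty$.
\end{itemize}
Under (B) we take all $Z_i$ equal to one mollification $Z$ of $b(\cdot,1)$. Then $a_i=a$, $S^i_t=S_t$, and
\[
\Nn_t^rf=(S_t|f|^r)^{1/r},\qquad \Nn_s^r\Nn_t^r=\Nn_{s+t}^r.
\]
The key step is an estimate that involves no derivative of the test function.

\begin{mylem}\label{key}
Assume {\rm(B)}. For $r>1$, $m\ge0$, $t\le T$ and bounded Borel $f$,
\[
|\wt P_tf-P_tf|\le C\mathcal M,\qquad \mathcal M:=\Xi_mv^mw\,\Nn_t^rf.
\]
\end{mylem}
\begin{proof}
The space $C_b^\infty$ is dense in $L^r$ of any finite measure. So we may take $f\in C_b^\infty$ and then, by Lemma \ref{reg}, smooth data. Let $u_s=P_{t-s}f$ and
\[
A_0(s)=\wt P_s(\Phi u_s),\qquad A_1(s)=\wt P_sH(\Phi u_s),\qquad A_2(s)=\wt P_s(\Phi Hu_s).
\]
In each estimate below we apply Lemma \ref{smooth} to $P_{t-s}$ with exponent $r$ and to $\wt P_s$ with an exponent $\rho\in(1,r)$. We then use $\Nn_s^\rho(\omega\Nn^r_{t-s}f)\le C\omega\Nn_t^rf$. First,
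\begin{equation}\label{A012}
|A_0(s)|+s|A_1(s)|+(t-s)|A_2(s)|\le C\mathcal M.
\end{equation}
By \eqref{leib} and by differentiation,
\begin{align*}
\wt P_s(Eu_s)&=-(A_1+A_2)+\wt P_s\big[\Phi u+\dv(\Phi a\nabla u)\big],\\
A_0'&=A_1-A_2+\wt P_s\big[\dv(\gamma\Phi u)+(\wt Q-\dv\gamma)\Phi u-\Phi(\gamma\cdot\nabla+Q)u\big].
\end{align*}
The last term in each line is bounded by $C\mathcal M(s(t-s))^{-1/2}$, whose integral is $C\pi\mathcal M$. Since $\wt P_tf-P_tf=\int_0^t\wt P_s(Eu_s)\d s$, it remains to bound $\int_0^t(A_1+A_2)\d s$.

The bounds on $A_1$ and $A_2$ in \eqref{A012} are not integrable, but they are singular at opposite endpoints. We therefore write
\[
A_1+A_2=\frac{2s}tA_1+\frac{2(t-s)}tA_2+\Big(1-\frac{2s}t\Big)(A_1-A_2).
\]
The first two terms are at most $C\mathcal M/t$. Up to an error $C\mathcal M$, the integral of the third equals
\[
\int_0^t\Big(1-\frac{2s}t\Big)A_0'(s)\,\d s=-A_0(t)-A_0(0)+\frac2t\int_0^tA_0(s)\,\d s,
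\]
which is bounded by $C\mathcal M$.
\end{proof}

The following comparison is due to Peyre \cite{Pe} for $p=2$ and to Ledoux \cite{Le} in general. We include the short proof. Write $p'=p/(p-1)$.

\begin{mylem}\label{PL}
Let $1<p<\infty$ and let $\mu,\tilde\mu$ be absolutely continuous probability measures on $\R^d$ with finite $p$-th moments. If $|\tilde\mu(f)-\mu(f)|\le c\|\nabla f\|_{L^{p'}(\mu)}$ for all bounded Lipschitz $f$, then $\W_p(\mu,\tilde\mu)\le pc$.
\end{mylem}
\begin{proof}
For bounded Lipschitz $\varphi$, let $\varphi_s(x)=\inf_y\{\varphi(y)+|x-y|^p/(ps^{p-1})\}$. This Hopf--Lax function is bounded and Lipschitz in $(s,x)$, and $\partial_s\varphi_s=-|\nabla\varphi_s|^{p'}/p'$ a.e. Put $\mu^s=(1-s)^p\mu+(1-(1-s)^p)\tilde\mu$ and $y_s=(1-s)^{p-1}\|\nabla\varphi_s\|_{L^{p'}(\mu)}$. For a.e. $s\in(0,1)$,
\[
\frac{\d}{\d s}\mu^s(\varphi_s)\le pc\,y_s-\frac{y_s^{p'}}{p'}\le\frac{(pc)^p}p.
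\]
Integrate, and use the Kantorovich formula $\W_p^p/p=\sup_\varphi\{\tilde\mu(\varphi_1)-\mu(\varphi)\}$.
\end{proof}

\begin{mythm}\label{wp}
Suppose Assumption A and {\rm(B)} hold. For $1\le p<\infty$, $m\ge0$ and all $(x,i)$,
\[
\sup_{t\le T}\Big\{\|P_t^{x,i}-\wt P_t^{x,i}\|_{\rm var}+\W_p(\mu_t^{x,i},\tilde\mu_t^{x,i})\Big\}\le C\,\Xi_m\,v(x)^mw(x).
\]
\end{mythm}
\begin{proof}
The variation bound is Lemma \ref{key} with $|f|\le1$. For $\W_p$ we may assume $p>1$ and $t>0$. Write $\mu=\mu_t^{x,i}$, $\tilde\mu=\tilde\mu_t^{x,i}$ and $\nu=S_t(x,\cdot)$.

Since $\sigma^{-1}\beta$ is bounded, Girsanov's theorem turns $X$ into the diffusion generated by $L$. The density and its inverse have bounded moments of all orders. So for every $r>1$ and $g\ge0$,
\begin{equation}\label{gir}
\nu(g)\le C\mu(g^r)^{1/r},\qquad \mu(g)\le C\nu(g^r)^{1/r}.
\end{equation}
For scalar $f,g\in C_b^\infty$,
\begin{equation}\label{cov}
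\nu(fg)-\nu(f)\nu(g)=\int_0^tS_{t-s}\langle a\nabla S_sf,\nabla S_sg\rangle(x)\,\d s.
\end{equation}
Lemma \ref{mall} gives $|\nabla S_sf|\le C\Nn_s^r(\nabla f)$ and $|\nabla S_sg|\le Cs^{-1/2}\Nn_s^{r'}g$. By H\"older's inequality and duality in $g$,
\begin{equation}\label{poin}
\|f-\nu(f)\|_{L^r(\nu)}\le C\|\nabla f\|_{L^r(\nu)}.
\end{equation}
This extends to bounded Lipschitz $f$ by mollification.

Take $r=\sqrt{p'}$ and apply Lemma \ref{key} to $f-\nu(f)$. By \eqref{poin} and \eqref{gir},
\[
|\tilde\mu(f)-\mu(f)|\le C\Xi_mv(x)^mw(x)\|\nabla f\|_{L^{p'}(\mu)}.
\]
Lemma \ref{PL} completes the proof.
\end{proof}

\subsection{Estimates uniform in time}

We use the following conditions, in which $K_0$ and $\kappa$ are positive constants.
\begin{itemize}
\item[(C1)] The matrix $\int Q(x)\e^{-|x|}\d x$ is irreducible.
\item[(C2)] $\langle b(x,i),x\rangle\le K_0-\kappa|x|^2$ for all $x,i$.
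\item[(C3)] (B) holds, $\sigma$ is constant, and $\langle b(x,1)-b(y,1),x-y\rangle\le K_0-\kappa|x-y|^2$ for all $x,y$.
\end{itemize}
Condition (C3) implies (C2) with other constants. In this subsection the constants may depend on $Q$, but not on $\wt Q\in\Qq_M$ or on time.

\begin{mythm}\label{long}
Suppose Assumption A, {\rm(C1)} and {\rm(C2)} hold, and let $m\ge0$. Then $P_t$ has a unique invariant probability measure $\pi$. Let $\tilde\pi$ be any invariant probability measure of $\wt P_t$, and let $\pi_X,\tilde\pi_X$ be the marginals on $\R^d$.
\begin{itemize}
\item[\rm(i)] $\sup_{t\ge0}\W_1(P_t^{x,i},\wt P_t^{x,i})\le C\Xi_mv(x)^{m+3}$, and $\W_1(\pi,\tilde\pi)\le C\Xi_m$.
\item[\rm(ii)] If {\rm(C3)} holds, then for every $1\le p<\infty$,
\begin{gather*}
\sup_{t\ge0}\Big\{\|P_t^{x,i}-\wt P_t^{x,i}\|_{\rm var}+\W_p(\mu_t^{x,i},\tilde\mu_t^{x,i})\Big\}\le C\Xi_mv(x)^{m+2},\\
\|\pi-\tilde\pi\|_{\rm var}+\W_p(\pi_X,\tilde\pi_X)\le C\Xi_m.
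\end{gather*}
\end{itemize}
\end{mythm}
\begin{proof}
\textbf{Step 1: ergodicity.} For each $k>0$, (C2) gives $\A v^k\le C-cv^k$ with $c>0$, whatever the rates. Hence
\begin{equation}\label{lyap}
P_tv^k\le\e^{-ct}v^k+C,\qquad \wt P_tv^k\le\e^{-ct}v^k+C,\qquad\tilde\pi(v^k)\le C.
\end{equation}
The transition density in a fixed regime is bounded below by a positive constant on each compact subset of $(0,\infty)\times\R^{2d}$; see \cite{DM}. By (C1), each regime is joined to regime $1$ by a path with fewer than $N$ edges. The rate of each edge is bounded away from zero on some bounded set of positive measure. Consider the event that the clock rings in $[0,1]$ exactly once for each edge, with all time gaps at least $1/(2N)$, and that at these rings $X$ lies in these sets and $\La$ follows the path. It shows that, for every $R$,
\[
P_1^{x,i}\ge c_R\,\mathrm{Leb}|_{B(0,1)}\otimes\delta_1,\qquad |x|\le R,\ i\in\S,
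\]
with $c_R>0$. By Harris' theorem \cite{HM}, this minorization and \eqref{lyap} give a unique $\pi$ and a constant $\lambda>0$ such that
\begin{equation}\label{harris}
|P_tg-\pi(g)|\le C\e^{-\lambda t}v\qquad\text{whenever }|g|\le v.
\end{equation}
Times $t\le1$ are covered by Theorems \ref{main} and \ref{wp}. For $t>1$, write $t=n\tau$ with $\tau\in[\frac12,1]$, and use
\begin{equation}\label{tele}
\wt P_t-P_t=\sum_{k=0}^{n-1}\wt P_{t-(k+1)\tau}(\wt P_\tau-P_\tau)P_{k\tau}.
\end{equation}

\textbf{Step 2: the $\W_1$ bound.} Let $f$ be bounded and $1$-Lipschitz on $\R^d\times\S$, with $f_1(0)=0$. By \eqref{harris} and \eqref{lip},
\[
|\nabla P_{k\tau}f|+\osc P_{k\tau}f\le C\e^{-\lambda k\tau}v.
\]
By Lemma \ref{upper} and \eqref{lyap}, the $k$-th term of \eqref{tele}, applied to $f$, is at most $C\e^{-\lambda k\tau}\Xi_mv^{m+3}$. Summation gives the first claim of (i).

\textbf{Step 3: a reference diffusion under {\rm(C3)}.} Let $Z$ be the mollification of $b(\cdot,1)$ at scale $R$. It satisfies the inequality in (C3), and $|\nabla^2Z|\le C/R$. For a unit vector $e$, comparison with the difference quotient of step $\ell$ gives
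\[
\langle\nabla Z(x)e,e\rangle\le-\kappa+K_0\ell^{-2}+C\ell/R\le-\kappa/2,
\]
if first $\ell$ and then $R$ are large. With this $Z$, the first two bounds in \eqref{mom} hold for all $t$. Also $|\nabla S_sf|\le\e^{-\kappa s/2}S_s|\nabla f|$ and $|\nabla S_sg|\le C(s\wedge1)^{-1/2}\Nn_s^{r'}g$ for all $s>0$. So \eqref{cov} yields \eqref{poin} uniformly in $t$.

The bounds \eqref{gir} are also uniform in $t$, as we show by a coupling by change of measure (cf.\ \cite{ATW}). Let $\d Y_s=Z(Y_s)\d s+\sigma\d B_s$ with $Y_0=x$. The noise cancels in $X-Y$, so $|X_s-Y_s|\le2\|\beta\|_\infty/\kappa$ and $X-Y$ has a bounded time derivative. For $t>1$, put
\[
X'_s=Y_s+(s-t+1)^+(X_s-Y_s),\qquad s\le t.
\]
Then $X'_0=x$, $X'_t=X_t$ and $\d X'_s=(Z(X'_s)+\eta_s)\d s+\sigma\d B_s$, where $\eta$ is adapted and $|\eta_s|\le C\mathbf 1_{[t-1,t]}(s)$. Girsanov's theorem applied to $X'$ gives \eqref{gir}, uniformly in $t$ and in the rates. In particular $|P_tf|+|\wt P_tf|\le C\Nn_t^rf$ for all $t\ge0$ and $r>1$.

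\textbf{Step 4: the $\W_p$ bound.} Fix $x$, $t>1$ and $1<\rho_1<\rho<r$. Let $f$ be bounded with $\Nn_t^rf(x)\le1$. For $s=k\tau$, put $A=\e^{\lambda s/2}$, $f'=f\mathbf 1_{\{|f|\le A\}}$ and $g=P_sf-\pi(f')$. By \eqref{harris} and Step 3,
\[
|g|\le CA\e^{-\lambda s}v+C\Nn_s^\rho(f-f').
\]
Since $\Nn_t^\rho(f-f')(x)\le A^{1-r/\rho}$, there is $\lambda'>0$ with $\Nn^\rho_{t-s}g(x)\le C\e^{-\lambda's}v(x)$. The operator $\wt P_\tau-P_\tau$ annihilates constants. So Lemma \ref{key} bounds the $k$-th term of \eqref{tele} by
\[
C\Xi_m\Nn^{\rho_1}_{t-s-\tau}\big(v^{m+1}\Nn_\tau^\rho g\big)(x)
\le C\Xi_mv(x)^{m+1}\Nn^\rho_{t-s}g(x)\le C\Xi_m\e^{-\lambda'k\tau}v(x)^{m+2}.
\]
Therefore $|\wt P_tf-P_tf|\le C\Xi_mv^{m+2}\Nn_t^rf$ for all $t$. As \eqref{gir} and \eqref{poin} are uniform in $t$, the proof of Theorem \ref{wp} now gives the first claim of (ii).

\textbf{Step 5: invariant measures.} Start both systems from $\tilde\pi$. Convexity of $\W_p^p$ and of the variation norm, together with \eqref{lyap}, gives the stated bounds with $\tilde\pi P_t$ in place of $\pi$. Let $t\to\infty$, using \eqref{harris} and lower semicontinuity.
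\end{proof}

\section{Optimal order of approximation by piecewise constant type switching}

For $0<h\le1$, divide $\R^d$ into the cells $h(z+[-\frac12,\frac12)^d)$, $z\in\mathbb Z^d$. Let $\varpi(h)$ be the supremum of the oscillations of the off-diagonal entries of $Q$ over these cells.

We keep the infimum of each rate on each cell and spread the nonnegative remainder over nearby cells. The spreading preserves the mean and has covariance proportional to $a_i$. The first property removes the error of first order. The second makes the error of second order a multiple of $H_i$, which $G_i$ cancels.

Let $U_1,U_2,U_3$ be uniform on $[-\frac12,\frac12)^d$ and $\zeta$ uniform on $\{-1,1\}^d$, all independent. Let $[\,\cdot\,]$ denote rounding to $\mathbb Z^d$. With $\theta=1/(3\lambda_0)$, set
\[
\xi_i(x)=h\Big(\big[x/h+(\theta a_i(x)-I/3)^{1/2}\zeta+U_1+U_2\big]+U_3\Big),
\]
and let $k_i(x,\cdot)$ be its density. Adding $U_1+U_2$ before rounding is the triangular dither of quantization theory \cite{GS}. For $i\ne j$, let $\underline q_{ij}(y)$ be the infimum of $q_{ij}$ on the cell of $y$, and define
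\begin{equation}\label{Qh}
q^h_{ij}(y)=\underline q_{ij}(y)+\int(q_{ij}-\underline q_{ij})(x)\,k_i(x,y)\,\d x,\qquad q^h_{ii}=-\sum_{j\ne i}q^h_{ij}.
\end{equation}

\begin{mythm}\label{grid}
Assume {\rm(A1)}, {\rm(A2)} and $Q\in\Qq_M$.
\begin{itemize}
\item[\rm(i)] $Q^h$ is constant on cells, belongs to $\Qq_{M'}$ for some $M'\ge M$ independent of $h$, and
\[
\Xi_0(Q,Q^h)\le Ch^2\varpi(h).
\]
So the upper bounds of Theorems \ref{main}, \ref{wp} and \ref{long}, under their respective hypotheses, are $O(h^3)$ for Lipschitz $Q$ and $O(h^2)$ for measurable $Q$.
\item[\rm(ii)] Let $Q$ be Lipschitz and not constant, and fix $m\ge0$ and $M'\ge M$. There are $c,h_0>0$, depending also on $Q$, such that
\[
\Xi_m\ge ch^3,\qquad \Dd_m\ge ch^3
\]
for all $h\le h_0$ and all $\wt Q\in\Qq_{M'}$ that are constant on cells. If $b$ is bounded and \eqref{aff} holds, then also $\Dd_m^X\ge ch^3$.
\end{itemize}
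\end{mythm}
\begin{proof}
(i) In one dimension and for $|y|\le\frac12$, the variable $[y+U_1+U_2]$ takes the values $-1,0,1$ with probabilities $\frac12(\frac12-y)^2$, $\frac34-y^2$, $\frac12(\frac12+y)^2$. It has mean $y$ and variance $\frac14$. Hence, for every $y\in\R^d$, the vector $[y+U_1+U_2]+U_3$ has mean $y$ and covariance $I/3$. Conditioning on $\zeta$ gives
\begin{equation}\label{moments}
\E\xi_i(x)=x,\qquad \mathrm{Cov}\,\xi_i(x)=\theta h^2a_i(x).
\end{equation}
Moreover $k_i(x,\cdot)$ is constant on cells, and
\begin{equation}\label{ker}
0\le k_i(x,y)\le h^{-d}\mathbf 1_{\{|y-x|\le Ch\}}.
\end{equation}
Fix $i\ne j$, and put $g=q_{ij}-\underline q_{ij}$ and $e=q_{ij}^h-q_{ij}$. Then $0\le g\le\varpi(h)$ and $|e|\le C\varpi(h)$. Also $q^h_{ij}$ is nonnegative and constant on cells. This proves the first two claims.

Let $\varphi$ be smooth and integrable with all its derivatives. Then $\int e\varphi=\int g(x)\big(\E\varphi(\xi_i(x))-\varphi(x)\big)\d x$. Expand $\varphi$ to second order and use \eqref{moments}. By \eqref{ker}, the $L^1(\d x)$ norm of the expected remainder is at most
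\[
Ch^{3-d}\int_{|z|\le Ch}\int_0^1\!\!\int|\nabla^3\varphi(x+sz)|\,\d x\,\d s\,\d z\le Ch^3\|\nabla^3\varphi\|_1 .
\]
Since $\frac12\mathrm{tr}(a_i\nabla^2\varphi)=H_i\varphi-\frac12\dv a_i\cdot\nabla\varphi$, we obtain
\begin{equation}\label{taylor}
\Big|\int e\varphi\Big|\le Ch^2\varpi(h)\big(\|H_i\varphi\|_1+\|\nabla\varphi\|_1+h\|\nabla^3\varphi\|_1\big).
\end{equation}
Fix $x_0$, let $\mathsf p_t$ be the density of $\e^{tH_i}(x_0,\cdot)$, and take $\varphi=\int_{h^2}^\infty\e^{-t}\mathsf p_t\,\d t$. By \eqref{ks1} and duality, $\|\nabla^k\mathsf p_t\|_1\le C(t\wedge1)^{-k/2}$. So $\|\nabla\varphi\|_1\le C$ and $\|\nabla^3\varphi\|_1\le C/h$. As $H_i$ is symmetric, $\partial_t\mathsf p_t=H_i\mathsf p_t$. Hence $H_i\varphi=\varphi-\e^{-h^2}\mathsf p_{h^2}$ and $\|H_i\varphi\|_1\le2$. By \eqref{taylor},
\[
|G_ie(x_0)|\le h^2\|e\|_\infty+\Big|\int e\varphi\Big|\le Ch^2\varpi(h).
\]
The diagonal entries follow by summation.

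(ii) By Rademacher's theorem, some $q_{ij}$ is differentiable at a point $x_0$ with $\nabla q_{ij}(x_0)\ne0$. Choose $\psi\in C_c^\infty((-\frac12,\frac12)^d)$ with $\int\psi=0$ and $\int\psi(y)\nabla q_{ij}(x_0)\cdot y\,\d y=1$. Let $z_h$ be the centre of the cell of $x_0$, and put $\varphi=\psi((\cdot-z_h)/h)$. Then $\int\tilde q_{ij}\varphi=0$, and so
\[
(1+o(1))h^{d+1}=\int q_{ij}\varphi=-\int\Phi_{ij}(1-H_i)\varphi\le C\Xi_mh^{d-2},
\]
where $o(1)$ does not depend on $\wt Q$. Thus $\Xi_m\ge ch^3$ for each $m$. Theorem \ref{main}(ii) gives $\Xi_{m+1}\le C\Dd_m$, and Theorem \ref{main}(iii) gives the last claim.
\end{proof}

\begin{myrem}
1) Finitely many pieces suffice. Given $\veps>0$, replace $Q^h$ by one fixed rate matrix on all cells that do not meet $B(0,h^{-\veps})$, and add $h^3$ to all off-diagonal entries. This changes the rates by at most $Ch^3v^m$ with $m=3/\veps$. So for Lipschitz $Q$ we still have $\Xi_m\le Ch^3$. For $d=1$, the result is an irreducible step function of the form used in \cite{SWW}.

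2) The lower bound concerns the worst initial state. We do not claim it for each fixed initial state.
\end{myrem}

\begin{myexam}
Let $d=1$, $N=2$, $\sigma=1$, $b(x,1)=0$, $b(x,2)=1$ and $q_{12}=q_{21}=2$. Take $\tilde q_{21}=2$ and $\tilde q_{12}(x)=2+\mathrm{sgn}\sin(nx)$. Then $\Theta=1$ for every $n$, whereas
\[
\Phi_{12}(x)=\frac4\pi\sum_{k\ge1\text{ odd}}\frac{\sin(knx)}{k(1+k^2n^2/2)}
\]
has uniform norm of exact order $n^{-2}$. By Theorems \ref{main}(iii) and \ref{wp}, the quantity $\sup_{t\le T,x,i}\W_p(\mu_t^{x,i},\tilde\mu_t^{x,i})$ has exact order $n^{-2}$ for every $1\le p<\infty$.
\end{myexam}

The last example shows that neither half of (B) can be dropped from Theorem \ref{wp}, and that $p=\infty$ must be excluded.

\begin{myexam}\label{counter}
Let $d=1$, $N=2$, $Q=0$, $\tilde q_{12}=\veps$ and $\tilde q_{21}=0$, so that $\Xi_0=\veps$. Start from $(0,1)$, with $b(x,1)=0$ and $\sigma(x,1)=1$. Then $\mu_1$ is the standard normal law.

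In regime $2$ take either $(b,\sigma)=(0,2)$ or $(b,\sigma)=(2x,1)$. Given a switching time in $[0,\frac12]$, the variable $\wt X_1$ is in both cases a centred Gaussian with variance at least $\frac52$. For $y=2\sqrt{\log(1/\veps)}$ and $\veps\to0$,
\[
\tilde\mu_1([y,\infty))\ge\veps^{9/5+o(1)},\qquad \mu_1([y-1,\infty))=\veps^{2+o(1)}.
\]
So every coupling moves a mass of at least $\veps^{9/5+o(1)}$ by a distance of at least $1$. Hence $\W_2(\mu_1,\tilde\mu_1)\ge\veps^{9/10+o(1)}$, which is not $O(\Xi_0)$.

If instead $(b,\sigma)=(1,1)$ in regime $2$, then (B) holds, and
\[
\tilde\mu_1([y,\infty))\ge(1-\e^{-\veps/2})\,\mu_1([y-\tfrac12,\infty))>\mu_1([y-\tfrac14,\infty))
\]
for large $y$. Thus $\W_\infty(\mu_1,\tilde\mu_1)\ge\frac14$ for every $\veps>0$.
\end{myexam}

\begin{thebibliography}{99}
\bibitem{AP} H. Albrecher, O. Peralta, Space-grid approximations of hybrid stochastic differential equations and first passage properties, arXiv:2211.01844.
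\bibitem{ATW} M. Arnaudon, A. Thalmaier, F.-Y. Wang, Harnack inequality and heat kernel estimates on manifolds with curvature unbounded below, Bull. Sci. Math. 130 (2006).
\bibitem{Bo} D. I. Borisov, Homogenization for operators with arbitrary perturbations in coefficients, J. Differential Equations 369 (2023).
\bibitem{BU} M. Branicki, K. Uda, Periodic invariant measures and ergodicity of a class of regime-switching stochastic differential equations with time-periodic coefficients, arXiv:2612.26465.
\bibitem{DM} F. Delarue, S. Menozzi, Density estimates for a random noise propagating through a chain of differential equations, J. Funct. Anal. 259 (2010).
\bibitem{GL} L. Galeati, C. Ling, Stability estimates for singular SDEs and applications, arXiv:2208.03670.
\bibitem{GT} D. Gilbarg, N. Trudinger, Elliptic Partial Differential Equations of Second Order, Springer, 2001.
\bibitem{GS} R. M. Gray, T. G. Stockham, Dithered quantizers, IEEE Trans. Inform. Theory 39 (1993).
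\bibitem{HM} M. Hairer, J. Mattingly, Yet another look at Harris' ergodic theorem for Markov chains, in Seminar on Stochastic Analysis, Random Fields and Applications VI, Birkh\"auser, 2011.
\bibitem{KS} S. Kusuoka, D. Stroock, Applications of the Malliavin calculus, Part II, J. Fac. Sci. Univ. Tokyo Sect. IA Math. 32 (1985).
\bibitem{Le} M. Ledoux, On optimal matching of Gaussian samples, Zap. Nauchn. Sem. POMI 457 (2017).
\bibitem{Nu} D. Nualart, The Malliavin Calculus and Related Topics, 2nd ed., Springer, 2006.
\bibitem{Pe} R. Peyre, Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localisation of Wasserstein distance, arXiv:1104.4631.
\bibitem{Sh} J. Shao, Comparison theorem and stability under perturbation of transition rate matrices for regime-switching processes, arXiv:2211.16167.
\bibitem{SWW} J. Shao, L. Wang, Q. Wu, Ergodicity and stability of hybrid systems with piecewise constant type state-dependent switching, arXiv:2212.04020.
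\bibitem{SY} J. Shao, C. Yuan, Stability of regime-switching processes under perturbation of transition rate matrices, arXiv:1808.07248.
\bibitem{YZ} G. Yin, C. Zhu, Hybrid Switching Diffusions: Properties and Applications, Springer, 2010.
\bibitem{Zv} A. K. Zvonkin, A transformation of the phase space of a diffusion process that removes the drift, Math. USSR Sb. 22 (1974).
\end{thebibliography}
\end{document}
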